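# Minimax Tests for a Coefficient in High Dimensional Linear Models with Vanishing Error Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Zhong and Cui test one coefficient of an $s$-sparse heteroscedastic linear model at the scale $n^{-1/2}$, provided that $m=s\log p$ is $o(\sqrt n)$. We determine how far the scale and the sparsity condition can be improved for a given variance function. Let the errors have a known sub-Gaussian scale bound $\sigma(V)$, where $V$ is a fixed set of covariates, and let the other covariates be sub-Gaussian and nondegenerate given $V$. For $p\ge n$, $m=o(n)$ and $s\le p^{1/2-c_0}$, and under a mild condition on the lower tail of $\sigma(V)$, the minimax separation for a coefficient outside $V$ has order

$$\Big\{n\,\mathrm E\frac1{\sigma^2(V)+mr^2}\Big\}^{-1/2},\qquad\text{where}\quad n\,\mathrm E\frac{r^2}{\sigma^2(V)+r^2}=m .$$

In their simulation model $\sigma$ is proportional to $|X_1|$, and the rate is $m^{3/4}/n+(m/n)^{3/2}$. Root-$n$ testing is then possible exactly when $m=O(n^{2/3})$. For Gaussian designs with a sparse precision column, their empirical likelihood test remains valid for $m=o(n^{2/3})$ in that model once its initial estimator is replaced. The minimax rate is also attainable when the error scale is an unknown quasi-convex function of one given covariate.

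# 1 Introduction

De-biasing gives root-$n$ inference for one coefficient of a sparse linear model when $s\log p=o(\sqrt n)$ (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). For an unknown design covariance and $s\le p^{1/2-c_0}$, Cai and Guo (2017) showed that the optimal accuracy is $n^{-1/2}+s\log p/n$. Bradic et al. (2022) treated dense coefficients, and Xie and Huang (2026) treated general linear functionals. These lower bounds concern errors of constant variance.

For heteroscedastic errors, Wang, Zhong and Cui (2018) obtained Wilks theorems for empirical likelihood (EL) tests built from unweighted estimating equations. Weighting can reduce the asymptotic variance (Zhou and Zhang, 2026), although efficient weights introduce nuisance parameters that may be hard to estimate (Young and Shah, 2024). That work stays at the root-$n$ scale. Widely unequal noise levels have been studied for other tasks, including detection in sequence models (Chhor et al., 2022), support recovery (Chaabouni and Gamarnik, 2026) and estimation with unobserved variances (Compton and Schramm, 2026).

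The model of Wang, Zhong and Cui contains the homoscedastic model, so its worst case is already limited by the bound of Cai and Guo. This leaves open what is possible at a given variance function. In both of their heteroscedastic simulations the error is proportional to $X_1$, so observations near the hyperplane $X_1=0$ are almost noiseless. We show that this changes the exponents of the problem.

Our main result is the rate displayed in the abstract, under the conditions listed there. It reduces to the rate of Cai and Guo when $\mathrm E\sigma^{-2}<\infty$. For $\sigma\propto|X_1|$ with Gaussian $X_1$, it shows that $n^{-1/2}$ is polynomially suboptimal for the other coefficients throughout the range $s\log p=o(\sqrt n)$. It also moves the sparsity limit from $n^{1/2}$ to $n^{2/3}$. We further find the rates for Gaussian designs with a sparse precision column and, when the variance vanishes polynomially, for tests that allow a denser null than alternative.

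The lower bounds hide a sparse confounder, as Cai and Guo do, and use the second moment method of Ingster et al. (2010). The new feature is that two noise levels enter. One limits the effect of the confounder on the response. A larger one determines the observations on which it can be correlated with the tested covariate. The upper bounds apply the Dantzig selector (Candès and Tao, 2007) and the program of Javanmard and Montanari (2014), with one set of weights for each level. As in Armstrong et al. (2020), the weights trade variance against worst-case bias.

Section 2 describes the model. Section 3 gives the minimax rates, and Section 4 gives the procedures. Section 5 contains examples and Section 6 a discussion. Technical assumptions and all proofs are in the Appendix.

# 2 Basic setup and notation

We observe $n$ independent copies of $(X,Y)$, where $X=(V,W)\in\mathbb R^d\times\mathbb R^p$ and

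$$Y=V^\top\theta+W^\top\gamma+\epsilon. \tag{2.1}$$

The dimension $d$, the law of $V$ and a function $\sigma\ge0$ with $\sigma(V)>0$ almost surely are fixed. For a constant $K\ge3$, let $\mathcal P(s)$ contain the laws satisfying:

(C0) $\|\gamma\|_0\le s$;

(C1) $\mathrm E(e^{t\epsilon}\mid X)\le e^{t^2\sigma^2(V)/2}$ for all real $t$;

(C2) $W=BV+Z$ for a matrix $B$ of operator norm at most $K$, and for every unit vector $u$,
$$\mathrm E\{e^{(u^\top Z)^2/K^2}\mid V\}\le2,\qquad \mathrm{Var}(u^\top Z\mid V)\ge K^{-2}.$$

Condition (C1) implies $\mathrm E(\epsilon\mid X)=0$. Subject to this bound, the conditional variance may depend on all the covariates. We use two subclasses.

- In $\mathcal P_{\rm I}(s)$, $\mathrm E(W\mid V)=0$ and $\mathrm{Cov}(W)=I$.
- In $\mathcal P_{\rm G}(s)$, $Z\sim N(0,\Sigma_Z)$ is independent of $V$, and $\|\Sigma_Z^{-1}e_1\|_0\le s$.

Fix $\alpha\in(0,1/4]$ and consider $H_0:\gamma_1=0$. The separation $\Delta_\gamma(\mathcal Q,\mathcal Q')$ is the infimum of those $b$ for which some test has level $\alpha$ over $\mathcal Q\cap\{\gamma_1=0\}$ and power at least $1-\alpha$ over $\mathcal Q'\cap\{|\gamma_1|\ge b\}$. We write $\Delta_\gamma(\mathcal Q)$ when $\mathcal Q'=\mathcal Q$, and define $\Delta_\theta$ likewise for $\theta_1$.

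Put $L=\log p$ and $m=sL$. Writing $\sigma$ for $\sigma(V)$, define

$$F(t)=\mathrm P(\sigma\le t),\qquad G(t)=\mathrm E\frac{t^2}{\sigma^2+t^2},\qquad \delta(t)=\frac{t}{\sqrt{nG(t)}} .$$

Let $r$ solve $nG(r)=m$. Both $G$ and $\delta$ are increasing, $F\le2G$, and $\delta(Ct)\le C\delta(t)$ for $C\ge1$.

The symbols $\mathbb X,\mathbb V,\mathbb W,\mathbb Z,\mathbb Y,\boldsymbol\epsilon$ denote the stacked observations. Limits are taken as $n\to\infty$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $p$ or the sparsity.

# 3 Minimax separation under heteroscedasticity

Assumption 1 in the Appendix requires $p\ge n$, $m=o(n)$, $2\le s\le p^{1/2-c_0}$, and polynomial decay of $G$ at zero. Every lower bound below holds already for $\epsilon\mid X\sim N(0,\sigma^2(V))$ with $\sigma$ known.

## 3.1 General designs

**Theorem 1.** *Under Assumption 1,*

$$\Delta_\gamma\{\mathcal P(s)\}\asymp\delta(\sqrt m\,r)=\Big\{n\,\mathrm E\frac1{\sigma^2+mr^2}\Big\}^{-1/2}. \tag{3.1}$$

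*If $F(\sqrt m\,r)\le1/2$, the same rate holds for $\mathcal P_{\rm I}(s)$.*

**Remark 1.** The classical information for a standardized covariate independent of $V$ is $n\mathrm E\sigma^{-2}$. By (3.1), the nuisance parameters act as if $mr^2$ were added to every error variance. When $F(\sqrt m\,r)\le1/2$, knowing the design covariance does not remove this cost.

## 3.2 Gaussian designs and the coefficients of $V$

**Theorem 2.** *Let Assumption 1 hold.*

*(a) $\Delta_\gamma\{\mathcal P_{\rm G}(s)\}\asymp r/\sqrt m+r\sqrt{m/n}$.*

*(b) If the moment conditions in Assumption 2 also hold, then for $\mathcal Q=\mathcal P(s)$ or $\mathcal P_{\rm G}(s)$,*
$$r\sqrt{m/n}\lesssim\Delta_\theta(\mathcal Q)\lesssim n^{-1/2}+r\sqrt{m/n}.$$
*The right side is the exact order if $\mathrm E(V_1^2/\sigma^2)<\infty$, where $V_1$ is the first coordinate of $V$.*

These rates can differ, but they share one threshold for root-$n$ testing.

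**Corollary 1.** *Under Assumptions 1 and 2, for either coefficient and for either of $\mathcal P(s)$ and $\mathcal P_{\rm G}(s)$, the separation is $O(n^{-1/2})$ if and only if*

$$m\lesssim n\,\mathrm E\frac1{1+m\sigma^2}. \tag{3.2}$$

## 3.3 A null hypothesis with less sparsity

Following Cai and Guo (2017) and Xie and Huang (2026), we may require validity at sparsity $s$ but power only at sparsity $s_0\le s$. Put $m_0=s_0L$, and let $r_0$ solve $nG(r_0)=m_0$.

**Theorem 3.** *Suppose that $F(t)\asymp t^\kappa$ on $(0,1]$ with $0<\kappa<2$. Let $p\ge n$, $2\le s_0\le s\le p$ and $m_0=o(n)$. Then*

$$\Delta_\gamma\{\mathcal P(s),\mathcal P(s_0)\}\lesssim\min\{r_0,\ \delta(\sqrt m\,r_0)\}.$$

*The reverse inequality holds if $s\le p^{1/2-c_0}$ for a fixed $c_0>0$.*

**Remark 2.** Taking $s=p$ gives a test that is valid for every $\gamma$ and has separation $O(r_0)$ against $s_0$-sparse alternatives. This is optimal when $n\le p^{1/2-c_0}$, by the lower bound with $s=n$. With constant variance and such $p$, no test valid for every $\gamma$ has vanishing separation (Cai and Guo, 2017; Bradic et al., 2022).

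# 4 Procedures that attain the bounds

## 4.1 Weighting at two noise levels

For weights $\omega_i\in[0,1]$, let $N=\sum_i\omega_i$ and $\Lambda=\mathrm{diag}(\sqrt{\omega_i})$. Let $P$ be the projection onto the orthogonal complement of the columns of $\Lambda\mathbb V$, and set

$$H=\Lambda P\Lambda,\qquad S=\frac{\mathbb W^\top H\mathbb W}{\mathrm{tr}H},\qquad z=\frac{\mathbb W^\top H\mathbb Y}{\mathrm{tr}H}.$$

Let $\sigma_i$ be the value of $\sigma$ at observation $i$. Given bounds $\bar\sigma_i\ge\sigma_i$, the weights at level $t$ are $\omega_i=t^2/(\bar\sigma_i^2+t^2)$. They define $N(t)$, $S_t$ and $z_t$.

Let $\hat r$ solve $N(\hat r)=C_1m$, and put $\hat\tau=\sqrt m\,\hat r$. Define

$$\hat\gamma\in\arg\min\{\|g\|_1:\|S_{\hat r}g-z_{\hat r}\|_\infty\le C_2\hat r/\sqrt s\}, \tag{4.1}$$

$$\hat u\in\arg\min\{u^\top S_{\hat\tau}u:\|S_{\hat\tau}u-e_1\|_\infty\le C_3\sqrt{L/N(\hat\tau)}\}, \tag{4.2}$$

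$$\tilde\gamma_1=\hat\gamma_1+\hat u^\top(z_{\hat\tau}-S_{\hat\tau}\hat\gamma).$$

An infeasible program returns zero.

**Proposition 1.** *There are constants $C_1,\dots,C_4$, depending only on $K$ and $\alpha$, with the following property. Let $p\to\infty$ and $n>C_1m$. Condition on $\mathbb V$ and fix any $\bar\sigma_i\ge\sigma_i$. Uniformly over these values and over $\mathcal P(s)$, with probability $1-o(1)$,*

$$\|\hat\gamma-\gamma\|_2\le C_4\hat r,\qquad\|\hat\gamma-\gamma\|_1\le C_4\sqrt s\,\hat r. \tag{4.3}$$

*With probability at least $1-\alpha/2-o(1)$, $\gamma_1$ lies in the interval*

$$\tilde\gamma_1\pm C_4\,\hat\tau/\sqrt{N(\hat\tau)}. \tag{4.4}$$

## 4.2 Unknown variance function

Let $d=1$ and suppose that $\sigma$ is quasi-convex, meaning that its sublevel sets are intervals. The position and order of a zero need not be known.

Sort the observations by $V$ and form consecutive blocks of size $M=\lceil C_5m\rceil$, where $C_5$ is large and depends only on $K$. Discard the incomplete last block. On each odd block $l$, compute

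$$E_l=M^{-1/2}\min_{\theta',\ \|\gamma'\|_0\le s}\|\mathbb Y_l-\mathbb V_l\theta'-\mathbb W_l\gamma'\|_2 .$$

Retain the even blocks that have two neighbours, and on such a block $l$ set $\bar\sigma_i=2K\max(E_{l-1},E_{l+1})$. Apply Section 4.1 to the retained observations.

**Theorem 4.** *Let Assumption 1(1)–(2) hold, with $d=1$ and $\sigma$ quasi-convex. Consider the laws in $\mathcal P(s)$ with $\mathrm{Var}(\epsilon\mid X)\ge K^{-2}\sigma^2(V)$. Uniformly over them, the resulting interval (4.4) has coverage at least $1-\alpha$ for large $n$. With probability $1-o(1)$, its length is $O\{\delta(\sqrt m\,r)\}$ and (4.3) holds with $\hat r=O(r)$.*

The procedure uses only $s$, $K$ and $\alpha$. The lower bound of Theorem 1 holds within this class, so the rate is optimal.

## 4.3 EL method with a weighted initial estimator

Let $d=1$, write $\beta=(\theta,\gamma)$, and fix any coordinate $j$ of $X$. Take $\hat\gamma$ from Section 4.2, or from Section 4.1 with $\bar\sigma_i=\sigma_i$. Let $\hat\theta$ be the least squares coefficient of $\mathbb Y-\mathbb W\hat\gamma$ on $\mathbb V$, and put $\hat\beta=(\hat\theta,\hat\gamma)$.

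For a large constant $C$, let $\hat w$ minimize $\|w\|_1$ subject to $\|\mathbb X_{\setminus j}^\top(\mathbb X_j-\mathbb X_{\setminus j}w)\|_\infty\le C\sqrt{nL}$. Put $\hat\eta=\mathbb X_j-\mathbb X_{\setminus j}\hat w$. The projection estimating function of Wang, Zhong and Cui and its EL ratio are

$$q_i(b)=\hat\eta_i\big(Y_i-X_{ij}b-X_{i,\setminus j}^\top\hat\beta_{\setminus j}\big),$$

$$\mathrm{EL}_n(b)=\sup\Big\{\prod_i n\pi_i:\ \pi_i\ge0,\ \sum_i\pi_i=1,\ \sum_i\pi_iq_i(b)=0\Big\}.$$

Let $\eta$ denote the population residual of $X_j$ on $X_{\setminus j}$.

**Theorem 5.** *Let $X\sim N(0,\Sigma)$, with eigenvalues bounded away from $0$ and $\infty$, and take $K$ large enough for (C2). Let $\epsilon=c|V|^{1/\kappa}\xi$, where $c>0$, $0<\kappa<2$, and $\xi\sim N(0,1)$ is independent of $X$. Suppose that $p\ge n$, that $\gamma$ and $\Sigma^{-1}e_j$ are $s$-sparse with $s\ge2$, and that*

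$$s\log p=o(n^{2/(2+\kappa)}).$$

*Then $-2\log\mathrm{EL}_n(\beta_j)\xrightarrow{d}\chi^2_1$. If $\mathrm E\eta^2/(\mathrm E\eta^2\epsilon^2)^{1/2}\to\mu$, then for each fixed $x$,*
$$-2\log\mathrm{EL}_n(\beta_j-x/\sqrt n)\xrightarrow{d}\{N(0,1)+x\mu\}^2 .$$

**Remark 3.** When $V$ is Gaussian, the laws used for the lower bounds in Theorem 2 have jointly Gaussian designs with a sparse precision column. Hence, under Assumption 1, no test has separation $O(n^{-1/2})$ in this model once $s\log p/n^{2/(2+\kappa)}\to\infty$.

# 5 Examples

For the probability measure $\Pi_t(dy)=2t^2y(y^2+t^2)^{-2}dy$ on $(0,\infty)$,

$$\frac{t^2}{\sigma^2+t^2}=\int1(\sigma\le y)\,\Pi_t(dy),\qquad G(t)=\int F\,d\Pi_t. \tag{5.1}$$

If $\mathrm E\sigma^{-2}<\infty$, then $G(t)\asymp t^2$ on $(0,1]$. The rates in Theorems 1 and 2(a) both become $n^{-1/2}+m/n$.

If $F(t)\asymp t^\kappa$ with $0<\kappa<2$, then (5.1) gives $G(t)\asymp t^\kappa$ on $(0,1]$. Thus $r\asymp(m/n)^{1/\kappa}$, and Theorem 1 becomes

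$$\Delta_\gamma\{\mathcal P(s)\}\asymp\frac{m^{1/\kappa-\kappa/4}}{n^{1/\kappa}}+\Big(\frac mn\Big)^{1/2+1/\kappa}.$$

Condition (3.2) reads $m\lesssim n^{2/(2+\kappa)}$.

The first heteroscedastic simulation of Wang, Zhong and Cui has $V=X_1\sim N(0,1)$ and $\epsilon=0.7X_1\xi$, so $\kappa=1$. Table 1 gives the rates. They are the same for $\sigma=\min(|X_1|,1)$, which makes the errors marginally sub-Gaussian as their theory requires.

Table 1: Minimax separation for $\sigma\propto|X_1|$ under Assumption 1.

| Coefficient | Class | Separation |
|---|---|---|
| $X_1$ | $\mathcal P(s)$ or $\mathcal P_{\rm G}(s)$ | $n^{-1/2}+(m/n)^{3/2}$ |
| Another covariate | $\mathcal P(s)$ | $m^{3/4}/n+(m/n)^{3/2}$ |
| Another covariate | $\mathcal P_{\rm I}(s)$, with $m=o(n^{2/3})$ | $m^{3/4}/n$ |
| Another covariate | $\mathcal P_{\rm G}(s)$ | $m^{1/2}/n+(m/n)^{3/2}$ |
| Another covariate | Null $\mathcal P(p)$, alternative $\mathcal P(s)$, with $n\le p^{1/2-c_0}$ | $m/n$ |

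The third and fourth rows show that a sub-Gaussian design with known covariance can be polynomially harder than a Gaussian design with an unknown sparse precision column.

# 6 Discussion

For the class studied here, the square-root sparsity condition is a special case of (3.2). A variance that approaches zero often enough improves both the admissible sparsity and the detectable effect size.

Several restrictions remain. The rates are determined up to constants. The lower bounds require $s\le p^{1/2-c_0}$, as do those of Cai and Guo. Adaptation to an unknown variance is proved only for a quasi-convex function of one given covariate, and its calibration step uses a best-subset search. We do not determine the rate when the covariates driving the variance must themselves be found.

# A Technical assumptions

**Assumption 1.**

*(1) $p\ge n$, $s\ge2$ and $s\log p=o(n)$.*

*(2) There are $A,\nu>0$ such that $G(ut)\le Au^\nu G(t)$ for all $u,t\in(0,1]$.*

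*(3) $s\le p^{1/2-c_0}$ for a fixed $c_0>0$.*

**Assumption 2.** *$\mathrm E(VV^\top)$ is finite and positive definite, and $\mathrm E(\sigma^2\|V\|_2^2)<\infty$.*

**Remark 4.** Part (1) of Assumption 1 gives $m\to\infty$ and $r\to0$. Part (3) is used only for lower bounds. Part (2) holds in both examples of Section 5. It implies, for fixed $C\ge1$, large $n$ and $\rho\le1$,

$$nG(Cr)\ge\frac{C^\nu m}A,\qquad \frac12\mathrm E\log\Big(1+\frac{\rho^2}{\sigma^2}\Big)=\int_0^1G(u\rho)\frac{du}u\le\frac A\nu G(\rho). \tag{A.1}$$

# B Proofs

## B.1 Lower bounds in Theorems 1–3

Let $1\le k\le p^{1/2-c_0}$. Take $k$ disjoint blocks of $\lfloor(p-1)/k\rfloor$ coordinates in $\mathbb R^{p-1}$, and choose one coordinate uniformly and independently from each. Let $u$ equal $k^{-1/2}$ on the chosen coordinates and zero elsewhere.

**Lemma 1.** *Let $(O,U)$ satisfy $U\mid O\sim N(\mu(O),v(O))$ with $0<v\le1$, and let $\zeta\sim N(0,I_{p-1})$ be independent of $(O,U)$. Let $P_u$ be the law of $(O,W')$, where $W'=uU+(I-uu^\top)\zeta$, and let $P_*$ be the law of $(O,\zeta)$. Then*

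$$\mathrm{TV}(\mathrm E_uP_u^n,P_*^n)\le\frac{n}{c_0kL}\,\mathrm E\Big(\mu^2+\frac12\log\frac1v\Big)+o(1).$$

*Proof.* Let $\ell$ be the density of $N(\mu,v)$ relative to $N(0,1)$. Let $(T,T')$ be standard bivariate normal with correlation $x\in[0,1]$. Gaussian integration in the coordinates $(T\pm T')/\sqrt2$ gives

$$\mathrm E\,\ell(T)\ell(T')=\frac{\exp[x\mu^2/\{1+x(1-v)\}]}{\sqrt{1-x^2(1-v)^2}}\le\exp\Big\{x\Big(\mu^2+\frac12\log\frac1v\Big)\Big\}.$$

The inequality uses $1-x^2(1-v)^2\ge1-x+xv\ge v^x$.

Condition on $O_1,\dots,O_n$ and put $J=\sum_i\{\mu(O_i)^2-\tfrac12\log v(O_i)\}$. For an independent copy $u'$ of $u$, the overlap $k\,u^\top u'$ is binomial, with $k$ trials and success probability at most $2k/p$ for large $p$. On $\{J\le c_0kL\}$, the conditional chi-square divergence therefore satisfies

$$1+\chi^2\le\mathrm E\,e^{Ju^\top u'}\le(1+2kp^{c_0-1})^k\le\exp(2p^{-c_0}).$$

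Use $\mathrm{TV}\le\sqrt{\chi^2}/2$ on this event and Markov's inequality for its complement. ∎

We now build a null ($l=0$) and an alternative ($l=1$). Take $s_0=s$ except in Theorem 3. Set $\rho=c_1r_0$ and $\tau=\sqrt m\,r_0$, where $c_1\in(0,1)$ is small.

Let $D\sim N(0,1)$ be independent of $V$, and let $T\in\{D,V_1\}$ be the tested covariate. For functions $g_l(V,D)$ and $v_0(V)\in[3/4,1]$, generate

$$U\mid V,D\sim N(g_l,v_0),\qquad Y=l\,bT+\rho U+\sigma(V)\xi,$$

with $\xi\sim N(0,1)$ independent of $(V,D,U)$. Put $O=(V,D,Y)$ and $W=(D,W')$. Use $k=s-1$ under the null and $k=s_0-1$ under the alternative. Since $U=u^\top W'$, these are models of the form (2.1) with the required sparsities and with tested coefficient $lb$.

Given $O$, the variable $U$ is normal with variance $v=v_0\sigma^2/(\sigma^2+\rho^2v_0)$. Its conditional mean satisfies

$$\mathrm E\mu^2=\mathrm Eg_l^2+\mathrm E(v_0-v)\le\mathrm Eg_l^2+G(\rho).$$

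Together with (A.1) and $-\frac12\log v_0\le1-v_0$, this gives

$$\mathrm E\Big(\mu^2+\frac12\log\frac1v\Big)\le\mathrm E(g_l^2+1-v_0)+(1+A/\nu)G(\rho).$$

Also $nG(\rho)\le Ac_1^\nu m_0$.

Apply Lemma 1 to each mixture. The two reference laws differ only in the mean of the normal law of $Y$ given $(V,D)$. By Pinsker's inequality, the distance between the mixtures is at most

$$C\big(c_1^\nu+\mathcal J+\sqrt{\mathcal K}\big)+o(1), \tag{B.1}$$

where $C$ does not depend on $c_1$, and

$$\mathcal J=\frac nm\mathrm E(g_0^2+1-v_0)+\frac n{m_0}\mathrm E(g_1^2+1-v_0),\qquad \mathcal K=n\,\mathrm E\frac{(bT+\rho g_1-\rho g_0)^2}{\sigma^2+\rho^2}.$$

Let $0<c_2\le c_1/2$. In each case below, $\mathcal J$ and $\mathcal K$ are at most $C(c_2/c_1)^2$. Unless stated otherwise, $T=D$, $g_1=0$ and $v_0=1$.

*Case 1: Theorems 1 and 3.* Take $b=c_2\min\{r_0,\delta(\tau)\}$ and $g_0=(b/\rho)D\,1(\sigma\le\tau)$. Then

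$$\mathcal J\le\frac{2nG(\tau)b^2}{m\rho^2}\le2\frac{c_2^2}{c_1^2},\qquad \mathcal K\le nb^2\,\mathrm E\frac{1(\sigma>\tau)}{\sigma^2}\le\frac{2b^2}{\delta^2(\tau)}\le2c_2^2 .$$

If $s_0=s$, then $nG(\tau)\ge m$. Hence $\delta(\tau)\le r$ and $b=c_2\delta(\tau)$.

*Case 2: the class $\mathcal P_{\rm I}(s)$.* Take $b=c_2\delta(\tau)$ and

$$\varrho(V)=\frac b{2\rho}\cdot\frac{1(\sigma\le\tau)-F(\tau)}{1-F(\tau)},\qquad g_0=-g_1=\varrho D,\qquad v_0=1-\varrho^2 .$$

Given $V$, the vector $W$ is centred normal. Its covariance is the identity apart from $\mathrm{Cov}(W',D\mid V)=\pm\varrho u$. Since $\mathrm E\varrho=0$, we have $\mathrm{Cov}(W)=I$.

Because $F(\tau)\le1/2$, we have $\mathrm E\varrho^2\le b^2F(\tau)/\rho^2$ and $|b-2\rho\varrho|\le2b\,1(\sigma>\tau)$. The bounds of Case 1 hold with larger constants.

*Case 3: the term $r\sqrt{m/n}$ in Theorem 2.* Take $b=c_2r\sqrt{m/n}$ and $g_0=bT/\rho$, with either choice of $T$. Then $\mathcal K=0$ and $\mathcal J=(c_2/c_1)^2\mathrm ET^2$.

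*Case 4: the remaining terms in Theorem 2.* Take $g_0=0$, so $\mathcal J=0$. For $T=D$, take $b=c_2r/\sqrt m=c_2\delta(r)$. Then $\mathcal K=b^2/\delta^2(\rho)\le(c_2/c_1)^2$. For $T=V_1$, take $b=c_2n^{-1/2}$. Then $\mathcal K\le c_2^2\,\mathrm E(V_1^2/\sigma^2)$.

It remains to check the design conditions. Whenever $g_0\ne0$, we have $b/\rho\le1/2$.

- If $T=D$, take $B=0$. Then $W\mid V$ is centred normal with eigenvalues in $[1/4,9/4]$, which gives (C2).
- If $T=V_1$, absorb $ug_l$ into $BV$. Then $Z\sim N(0,I)$.
- In Cases 3 and 4, $Z$ is independent of $V$, and $\Sigma_Z^{-1}e_1$ is supported on $D$ and the support of $u$. These laws belong to $\mathcal P_{\rm G}(s)$.

Choose $c_1$ and then $c_2$ so that (B.1) is eventually below $1/2$. The two error probabilities of any test then sum to more than $1/2\ge2\alpha$. The separation is therefore at least $b$. ∎

## B.2 Proof of Proposition 1

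We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $\zeta$ has independent centred coordinates with bounded sub-Gaussian norms, then

$$|\zeta^\top H\zeta-\mathrm E\zeta^\top H\zeta|\le C(\|H\|_F\sqrt x+\|H\|x)$$

with probability at least $1-2e^{-x}$.

**Lemma 2.** *Assume (C2), condition on $\mathbb V$, and fix weights with $N\ge2d$. Put $\Gamma=\mathrm E(S\mid\mathbb V)$. The constants below depend only on $K$.*

*(a) $K^{-2}I\preceq\Gamma\preceq3K^2I$. For fixed $u,u'$ and $0<x\le N$, with probability at least $1-8e^{-x}$,*
$$|u^\top(S-\Gamma)u'|\le C\|u\|_2\|u'\|_2\sqrt{x/N}.$$

*(b) If $N\ge C_1m$, the following holds with probability $1-o(1)$. Whenever $g^0$ is $s$-sparse and $\|Sg^0-y\|_\infty\le\lambda$, the error $h=\hat g-g^0$ of any $\hat g\in\arg\min\{\|g\|_1:\|Sg-y\|_\infty\le\lambda\}$ satisfies*
$$\|h\|_2\le C\sqrt s\lambda,\qquad\|h\|_1\le Cs\lambda,\qquad h^\top Sh\le Cs\lambda^2 .$$

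*Proof.* We have $H\mathbb V=0$, $0\preceq H\preceq\Lambda^2\preceq I$ and $N/2\le N-d\le\mathrm{tr}H\le N$. In particular, $\mathbb Z$ may replace $\mathbb W$ in $S$.

For a unit vector $u$, write $\mathbb Zu=\mu+\zeta$, where $\mu$ is the conditional mean. Then $|\mu_i|\le K$, $K^{-2}\le\mathrm{Var}\,\zeta_i\le K^2$, and

$$(\mathrm{tr}H)\,u^\top\Gamma u=\mu^\top H\mu+\sum_iH_{ii}\mathrm{Var}\,\zeta_i .$$

Since $\|H\mu\|_2^2\le\mu^\top H\mu\le K^2N$, the eigenvalue bounds follow. Apply the sub-Gaussian tail bound to $\mu^\top H\zeta$, and apply Hanson–Wright with $\|H\|_F^2\le N$. Polarization completes (a).

For (b), apply (a) with $x=3s\log(9p)$ to all pairs from $1/4$-nets of the $s$-dimensional coordinate spheres. There are at most $(9p)^{2s}$ pairs. This gives $|u^\top(S-\Gamma)u'|\le C\sqrt{m/N}$ for all $s$-sparse unit vectors.

Minimality of $\hat g$ gives $\|h\|_1\le2\sqrt s\|h\|_2$. Split $h$ into groups of $s$ entries in decreasing order of magnitude. Their Euclidean norms sum to at most $\|h\|_2+\|h\|_1/\sqrt s\le3\|h\|_2$. Hence, for large $C_1$,

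$$\frac{\|h\|_2^2}{2K^2}\le h^\top Sh\le2\lambda\|h\|_1\le4\sqrt s\lambda\|h\|_2 .$$

This proves (b). ∎

At level $t$ we have $\omega_i\sigma_i^2\le t^2$. Given $\mathbb X$, for any $u$ determined by $\mathbb X$, the variable

$$u^\top(z_t-S_t\gamma)=\frac{(P\Lambda\mathbb Wu)^\top\Lambda\boldsymbol\epsilon}{\mathrm{tr}H}\quad\text{is sub-Gaussian with variance proxy}\quad\frac{2t^2\,u^\top S_tu}{N(t)}. \tag{B.2}$$

Lemma 2(a) with $x=3L$ bounds all diagonal entries of $S_{\hat r}$. A union bound in (B.2) then shows that $\gamma$ is feasible in (4.1) with probability $1-o(1)$. Lemma 2(b) gives (4.3).

Now take any level $t$ with $N(t)\ge\max(3L,2d)$. By Lemma 2(a), with probability $1-o(1)$ the vector $\Gamma^{-1}e_1$ is feasible in (4.2) at that level and has bounded objective. Hence $\hat u^\top S_t\hat u\le C$. For any initial estimator with error $h$,

$$\tilde\gamma_1-\gamma_1=\hat u^\top(z_t-S_t\gamma)+(e_1-S_t\hat u)^\top h. \tag{B.3}$$

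By (B.2) and Hölder's inequality, with probability at least $1-\alpha/2-o(1)$,

$$|\tilde\gamma_1-\gamma_1|\le C\,\frac{t+\sqrt L\,\|h\|_1}{\sqrt{N(t)}}. \tag{B.4}$$

Taking $t=\hat\tau$ and using (4.3) proves (4.4). ∎

## B.3 Upper bounds in Theorems 1–3, and Corollary 1

Take $\bar\sigma_i=\sigma_i$. For deterministic $t$ with $nG(t)\to\infty$, Chebyshev's inequality gives

$$\mathrm P\{N(t)\ge nG(t)/2\}\to1. \tag{B.5}$$

With (A.1), this gives $\hat r\le Cr$ with probability $1-o(1)$, also when only half the sample is used. An estimator accurate to $b$ with probability $1-\alpha$ yields a test with separation at most $3b$.

*Theorem 1.* The function $t/\sqrt{N(t)}$ is increasing. By (B.5) at $t=C\sqrt m\,r$, the interval (4.4) has length $O\{\delta(\sqrt m\,r)\}$ with probability $1-o(1)$.

*Theorem 2(a).* Here $\Gamma=\Sigma_Z$ for all weights. Compute $\hat\gamma$ on the first half of the sample. On the same half, with unit weights, let $\hat u$ minimize $\|u\|_1$ subject to $\|Su-e_1\|_\infty\le C\sqrt{L/n}$, as in Cai et al. (2011). Lemma 2 gives $\|\hat u-\Sigma_Z^{-1}e_1\|_2=O_p(\sqrt{m/n})$.

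Form $\tilde\gamma_1$ on the second half at level $t=r$, conditioning on the first half. The first term of (B.3) is $O_p(r/\sqrt m)$ by (B.2) and Lemma 2(a). The second is

$$(e_1-\Gamma\hat u)^\top h-\hat u^\top(S_r-\Gamma)h=O_p(r\sqrt{m/n})+O_p(r/\sqrt m),$$

by Lemma 2(a) and $\|h\|_2=O_p(r)$. These bounds are uniform over the class.

*Theorem 2(b).* Let $a=\mathbb V(\mathbb V^\top\mathbb V)^{-1}e_1$ and $y=\mathbb W^\top a$, so that $a^\top\mathbb Y=\theta_1+y^\top\gamma+a^\top\boldsymbol\epsilon$. Assumption 2 gives $\|a\|_2^2\le C/n$ and $\sum_ia_i^2\sigma_i^2\le C/n$ with probability $1-o(1)$.

Put $\bar y=\mathrm E(y\mid\mathbb V)$. By (C2), with probability $1-o(1)$,

$$\|\bar y\|_2\le K+K\|a\|_1\le C,\qquad\|y-\bar y\|_\infty\le C\sqrt{L/n}.$$

Solve (4.2) with $y$ in place of $e_1$ and a larger $C_3$. The vector $\Gamma^{-1}\bar y$ is feasible and has bounded objective. The argument for (B.4) shows that

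$$a^\top\mathbb Y-y^\top\hat\gamma-\hat u^\top(z_{\hat\tau}-S_{\hat\tau}\hat\gamma)=\theta_1+O_p\{n^{-1/2}+\delta(\sqrt m\,r)\}.$$

Finally, $\delta(t)\le\max(1,t)\,\delta(1)\lesssim(1+t)/\sqrt n$.

*Corollary 1.* With $\tau=\sqrt m\,r$, each separation lies between constant multiples of $\tau/\sqrt n$ and $(1+\tau)/\sqrt n$. Moreover, $\tau\le C$ is equivalent to $m\le nG(C/\sqrt m)$. For fixed $C\ge1$ and large $n$,

$$A^{-1}C^\nu G(m^{-1/2})\le G(Cm^{-1/2})\le C^2G(m^{-1/2}).$$

Thus $\tau=O(1)$ is equivalent to (3.2).

*Theorem 3.* On the first half, compute (4.1) with $s_0$ in place of $s$, and keep its $s_0$ entries of largest magnitude. Call the result $\bar\gamma$ and put $h=\bar\gamma-\gamma$. Under $\mathcal P(s_0)$, truncation at most doubles the error, so $\|h\|_2\le Cr_0$ with probability $1-o(1)$.

We check this error through residuals, an idea used by Nickl and van de Geer (2013). On the second half, use the weights $1(\sigma_i\le r_0)$. Their sum diverges in probability because $nF(r_0)\asymp m_0$. Set

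$$R^2=(\mathbb Y-\mathbb W\bar\gamma)^\top H(\mathbb Y-\mathbb W\bar\gamma)/\mathrm{tr}H .$$

For every $\gamma$, Chebyshev's inequality and Lemma 2(a) give, with probability $1-o(1)$,

$$\big|R-\sqrt{h^\top Sh}\big|\le\Big(\frac2N\sum_i\omega_i\epsilon_i^2\Big)^{1/2}\le2r_0,\qquad h^\top Sh\asymp\|h\|_2^2 .$$

Accept $H_0$ whenever $R>C'r_0$. For large $C'$, this has probability $o(1)$ under $\mathcal P(s_0)$. Under $\mathcal P(s)$, outside an event of probability $o(1)$, the inequality $R\le C'r_0$ implies $\|h\|_2\le C''r_0$ and $\|h\|_1\le C''\sqrt{2s}\,r_0$.

In that case $\bar\gamma_1$ has error $O(r_0)$. Its correction at level $t=\sqrt m\,r_0$ has error $O\{\delta(t)\}$ by (B.4) and (B.5), which apply because $nG(t)/m_0\to\infty$. When $R\le C'r_0$, use the estimator with the smaller error bound, and reject if its absolute value exceeds that bound. ∎

## B.4 Proof of Theorem 4

We first show that, with probability $1-o(1)$, every odd block satisfies

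$$\frac1{2K}\min_{i\in l}\sigma_i\le E_l\le2\max_{i\in l}\sigma_i. \tag{B.6}$$

The upper bound follows by inserting the true coefficients and applying Bernstein's inequality. It fails with probability at most $e^{-cM}$ per block.

For the lower bound, condition on $\mathbb X$ and write $\epsilon_i=\varsigma_i\xi_i$, where $\varsigma_i\ge\sigma_i/K$ is the conditional standard deviation. The $\xi_i$ are independent and centred, with unit variance and variance proxy at most $K^2$. Every residual vector differs from $\boldsymbol\epsilon_l$ by an element of one of at most $p^s$ fixed subspaces, each of dimension at most $2s+1\le M/2$.

Divide coordinate $i$ by $\varsigma_i$. By Hanson–Wright, the squared distance from $\xi$ to each rescaled subspace is at least $M/4$, except with probability $2e^{-cM}$. For large $C_5$, we have $np^se^{-cM}\to0$. A union bound proves (B.6).

Quasi-convexity and (B.6) give $\bar\sigma_i\ge\sigma_i$ on retained blocks. Conditionally on $\mathbb V$ and the odd blocks, Proposition 1 therefore gives coverage and (4.3).

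To bound the length, let $n_y=\#\{i:\sigma_i\le y\}$. These indices are consecutive and contain at least $n_y/M-2$ complete blocks. At least $(n_y/M-5)/2$ of those blocks are even and have both neighbours in the run. Hence at least $(n_y-5M)/2$ retained observations have $\bar\sigma_i\le4Ky$.

Write $\bar N$ for the sum of the estimated weights, and $N$ for the full-sample sum with the true $\sigma_i$. Integrating the preceding count by (5.1) gives

$$\bar N(4Kt)\ge\{N(t)-5M\}/2 .$$

Take $t=Cr$ and $t=C\sqrt m\,r$, with $C$ large. By (A.1) and (B.5), with probability $1-o(1)$, both satisfy $\bar N(4Kt)\ge nG(t)/8\ge C_1m$. The first choice gives $\hat r\le4KCr$. The second, with monotonicity, gives $\hat\tau/\sqrt{\bar N(\hat\tau)}\lesssim\delta(\sqrt m\,r)$. ∎

## B.5 Proof of Theorem 5

We use the following case of Theorem 2.1 of Hjort et al. (2009). Suppose that the scores take both signs with probability tending to one, and that

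$$n^{-1/2}\sum_iq_i\xrightarrow dU,\qquad n^{-1}\sum_iq_i^2\xrightarrow p1,\qquad\max_i|q_i|=o_p(\sqrt n).$$

Then $-2\log\mathrm{EL}_n\xrightarrow dU^2$.

Here $r\asymp(m/n)^{1/\kappa}$, so $\sqrt m\,r\to0$. With $a$ and $y$ as in the proof of Theorem 2(b), $\hat\theta-\theta=a^\top\boldsymbol\epsilon-y^\top(\hat\gamma-\gamma)$ and $\|y\|_\infty=O_p(1)$. Hence $h=\hat\beta-\beta$ satisfies

$$\|h\|_1=O_p(\sqrt s\,r+n^{-1/2})=o_p(L^{-1/2}).$$

Lemma 2, applied to $X$ with $H=I$, shows that the population projection is feasible for $\hat w$ with probability $1-o(1)$. It also gives $\sum_i(\hat\eta_i-\eta_i)^2=O_p(m)$.

Write $q_i(\beta_j-x/\sqrt n)=\eta_i\epsilon_i+R_i$, where

$$R_i=(\hat\eta_i-\eta_i)\epsilon_i-\hat\eta_iX_{i,\setminus j}^\top h_{\setminus j}+xn^{-1/2}\hat\eta_iX_{ij}.$$

We bound the three terms in turn.

1. Given $\mathbb X$, the first terms are independent and centred. Their variances sum to $O_p\{m(\log n)^{1/\kappa}\}=o_p(n)$.
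2. The second terms have sum at most $C\sqrt{nL}\,\|h\|_1=o_p(\sqrt n)$ in absolute value. Their squares sum to $O_p(nL\|h\|_1^2)=o_p(n)$, since $\max_{i,k}X_{ik}^2=O_p(L)$.
3. The third terms sum to $\sqrt n\{x\mathrm E\eta^2+o_p(1)\}$. Their squares sum to $O_p(\log n)$.

Consequently $n^{-1/2}\sum_iR_i=x\mathrm E\eta^2+o_p(1)$ and $\sum_iR_i^2=o_p(n)$.

The variables $\eta_i\epsilon_i$ are independent, identically distributed and symmetric. Their variance is bounded away from zero, and their fourth moment is bounded. After division by $(\mathrm E\eta^2\epsilon^2)^{1/2}$, the three displayed conditions therefore hold with $U\sim N(x\mu,1)$. For $x=0$, no convergence to $\mu$ is needed.

Finally, the positive and negative parts of $\eta_i\epsilon_i$ both have sums of squares of order $n$. Since $\sum_iR_i^2=o_p(n)$, the $q_i$ take both signs with probability tending to one. ∎
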